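# Optimal hierarchical penalties for discovering predictive biomarkers

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalties that admit a predictive effect only together with its prognostic effect are usually defended as interpretable. We ask what they can do for power. Under familywise error control, we determine the asymptotic maximin probability of discovering a predictive biomarker, up to the error level, for every profile of prognostic effects. We construct one convex hierarchical penalty that attains it without knowing the profile. These results hold for orthogonal designs, and for sparse models under Gaussian designs with many more genes than patients. For orthogonal designs we then compare all convex, positively homogeneous penalties that act gene by gene. In the limit exactly one is optimal, and it is hierarchical, although the true effects are not assumed to be. It is not the overlapped group penalty of `smog`. With its best tuning, `smog` needs a sample larger by an explicit factor, which is 1.94 when $d^{1/3}$ of the $d$ genes are active.

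## 1 Introduction

A subgroup analysis starts from the biomarkers that modify the effect of a treatment. In a regression model, gene $j$ has a *prognostic* effect $\beta_j$, its main effect, and a *predictive* effect $\gamma_j$, its interaction with treatment. Ma et al. (2019) select these effects with the `smog` penalty

$$\sum_{j=1}^d\big\{\lambda_1\|(\beta_j,\gamma_j)\|+\lambda_2\|(\beta_j,\gamma_j)\|^2+\lambda_3|\gamma_j|\big\},\tag{1.1}$$

which imposes the hierarchy

$$\hat\gamma_j\ne0\ \Longrightarrow\ \hat\beta_j\ne0.\tag{1.2}$$

Their head and neck cancer study shows why (1.2) may matter for power. It has 3,973 genes, of which 39 enter the fitted model. At level 0.05, a Bonferroni test of all interactions needs a $z$-score of 4.37. For a list of 39 genes known in advance, 3.22 would do. Penalty (1.1) makes a similar concession: as the prognostic evidence for a gene grows, the threshold for its predictive effect falls from $\lambda_1+\lambda_3$ to $\lambda_3$. How far can this threshold be lowered before prognostic genes are reported as predictive, and which penalty lowers it by the right amount?

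Hierarchical penalties come in an overlapped form (Zhao et al., 2009; Bien et al., 2013) and a latent form (Jacob et al., 2009; Lim and Hastie, 2015). Zhao and Leng (2016) and She et al. (2018) obtained estimation rates up to constant factors, which are too coarse for our question. Yan and Bien (2017) compared the two forms and found that the overlapped one shrinks deep parameters more. Bien et al. (2015) derived interaction tests from a hierarchical convex program and studied their power by simulation.

A second literature tests interactions after screening main effects (Kooperberg and LeBlanc, 2008; Dai et al., 2012), often with the rank-based Bonferroni weights of Ionita-Laza et al. (2007). Wang et al. (2022) justified screening by ridge regression and noted the difficulty of treating nonsmooth penalties. The closest power results concern two-sample means and the false discovery rate. Liu (2014) gave sufficient conditions for screening on sums to improve tests of differences, and Cai et al. (2019) found an asymptotically optimal rule in a random mixture model. Sharp boundaries are also known for multiple testing without side information (Abraham et al., 2024) and for a global test with it (Kotekal, 2021). To our knowledge, neither the familywise power limit for predictive biomarkers nor a penalty attaining it has been found.

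In this paper we give both. With effects measured in standard errors, the multiplicity that a gene with prognostic statistic $x$ must pay for is

$$N_\beta(x)=\sum_{i=1}^d\exp\{-\tfrac12(x-|\beta_i|)_+^2\}.\tag{1.3}$$

Roughly, the gene can be discovered when its squared predictive statistic exceeds $2\log N_\beta(|x|)$, and not otherwise. Theorems 1 and 2 make this precise at the level of limiting power. Theorem 3 derives the hierarchy (1.2) from optimality, and Theorem 4 gives the exact cost of using (1.1).

Section 2 introduces the penalty and its finite-sample properties. Section 3 proves that it is optimal. Section 4 compares the penalties that act gene by gene, and Section 5 discusses limitations.

## 2 Methodology

### 2.1 Notation

There are $n$ patients and $d\ge3$ genes $x_1,\dots,x_d\in\mathbb R^n$. Put $L=\log d$ and $H=\sum_{i\le d}1/i$. The treatment vector $t$ is fixed, has uniformly bounded entries, and satisfies $\sum t_k=0$ and $\sum t_k^2=n$. For equal arms this is the $\pm1$ coding. With $T=\operatorname{diag}(t)$, the model is

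$$y=\tau t+n^{-1/2}\sum_{j=1}^d(\beta_jx_j+\gamma_jTx_j)+\varepsilon,\qquad\varepsilon\sim\mathcal N(0,I_n).$$

Write $\theta_j=(\beta_j,\gamma_j)$. The array $\theta$ is *$s$-sparse* if at most $s$ of these pairs are nonzero. No hierarchy is assumed for $\theta$. We consider two designs.

* **(O)** The $2d+1$ vectors $t,x_j,Tx_j$ are orthogonal with squared length $n$, and $\theta$ is arbitrary.
* **(G)** The $x_j$ are independent $\mathcal N(0,I_n)$ vectors, independent of $\varepsilon$, and $\theta$ is $s$-sparse with $s\ge1$ and $sL^3/n\to0$.

A *rule* is any, possibly randomized, choice of a set $\hat S$ of genes. Its familywise error rate (FWER) is the probability that $\hat S$ contains a gene with $\gamma_j=0$. A penalized estimator selects $\hat S=\{j:\hat\gamma_j\ne0\}$.

Throughout, $\xi_j=(\xi_{j1},\xi_{j2})$ are independent $\mathcal N(0,I_2)$ vectors and $Z_j=\theta_j+\xi_j$. Under (O) we take $Z_j=n^{-1/2}(x_j^\top y,\,x_j^\top Ty)$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_\infty$ is the largest absolute entry. The normal tail $\bar\Phi$ satisfies

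$$\frac{e^{-x^2/2}}{\sqrt{2\pi}(1+x)}\le\bar\Phi(x)\le\tfrac12e^{-x^2/2},\qquad x\ge0.\tag{2.1}$$

Limits are taken as $d\to\infty$ along arbitrary sequences of parameters. The constant $C$ may change from line to line.

### 2.2 Penalized regression model

For a level $\alpha\in(0,1)$, set

$$\mu_i=\sqrt{2\log(dL/i)},\qquad R=\sqrt{2\log(dLH/\alpha)}.$$

Then $R>\mu_1>\dots>\mu_d>0$ and $R^2>3$. Let $J(a)=\sum_i\mu_i|a|_{(i)}$, where $|a|_{(1)}\ge\dots\ge|a|_{(d)}$, be the sorted $\ell_1$ norm of Bogdan et al. (2015). The proposed penalty is the norm

$$\Omega(\theta)=\min_{a+c=\beta}\Big\{J(a)+R\sum_{j=1}^d\|(c_j,\gamma_j)\|\Big\}.\tag{2.2}$$

The estimator $\hat\theta$ minimizes half the residual sum of squares plus $\Omega(\theta)$, with $\tau$ unpenalized. In the variables $(a,c,\gamma)$ the two terms of (2.2) do not overlap. A proximal gradient step therefore needs only sorted $\ell_1$ thresholding and group soft thresholding.

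### 2.3 The proximal operator

Let $\operatorname{prox}(b)$ minimize $\frac12\|b-\theta\|^2+\Omega(\theta)$ over $\theta$. Under (O), the estimator is $\operatorname{prox}(Z)$. Put $(u_j,v_j)=b_j-\hat\theta_j$. By the optimality conditions in $(a,c,\gamma)$, we have $\hat\theta=\operatorname{prox}(b)$ exactly when some decomposition $\hat\beta=a+c$ satisfies

$$u\in\partial J(a),\qquad\|(u_j,v_j)\|\le R,\qquad(u_j,v_j)=\frac{R\,(c_j,\hat\gamma_j)}{\|(c_j,\hat\gamma_j)\|}\ \text{ if }(c_j,\hat\gamma_j)\ne0.\tag{2.3}$$

**Lemma 1.** *Let $\Lambda(m)=\mu_1+\dots+\mu_m$. Under (2.3):*

1. *$\sum_{i\le m}|u|_{(i)}\le\Lambda(m)$ for every $m$, and $|u|\in\partial J(|a|)$.*
2. *If $x>0$ and $\{i:|a_i|\ge x\}$ has $m\ge1$ elements, then $|u_i|\ge\mu_m$ on this set.*
3. *$|b_{j1}|=|a_j|+|c_j|+|u_j|$ and $|b_{j2}|=|\hat\gamma_j|+|v_j|$. If $\hat\gamma_j=0$, then $c_j=0$.*
4. *If $\hat\gamma_j\ne0$ and $b_{j1}\ne0$, then $\hat\beta_j\ne0$.*

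*Proof.* The condition $u\in\partial J(a)$ means that $\langle u,a'\rangle\le J(a')$ for all $a'$, with equality at $a$. Vectors $a'$ with entries in $\{0,\pm1\}$ give the partial sum bounds. The chain $J(a)=\langle u,a\rangle\le\langle|u|,|a|\rangle\le J(a)$ completes part 1 and shows that $u_ja_j\ge0$.

Next,

$$J(a)=\int_0^\infty\Lambda\big(\#\{i:|a_i|\ge x\}\big)\,dx.\tag{2.4}$$

Comparing this with $\langle|u|,|a|\rangle$, we see that the $|u_i|$ sum to exactly $\Lambda(m)$ over a level set of size $m$. Any $m-1$ of them sum to at most $\Lambda(m-1)$. This proves part 2.

Hence $a_j$ and $c_j$, when nonzero, have the sign of $u_j$. Likewise $\hat\gamma_j$, when nonzero, has the sign of $v_j$. Also, $\hat\gamma_j=0\ne c_j$ would give $|u_j|=R>\mu_1$. This proves part 3. Finally, if $\hat\gamma_j\ne0=\hat\beta_j$, then $a_j=c_j=0$. So $u_j=0$ by (2.3), and $b_{j1}=0$. ∎

**Remark 1.** Part 4 is the hierarchy (1.2). If $|a_j|$ is nonzero, untied and of rank $i$, then $|u_j|=\mu_i$. The threshold for the predictive effect is then $(R^2-\mu_i^2)^{1/2}=\{2\log(iH/\alpha)\}^{1/2}$. The penalty thus produces weights like those of Ionita-Laza et al. (2007) within a single convex fit.

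### 2.4 Calibration of the penalty parameters

The lemmas below allow an arbitrary small perturbation of $Z$, which we shall need for design (G). Fix $0\le\eta\le1/R$.

**Lemma 2.** *With probability at least $1-\alpha e^{3\eta R}$, for every $b$ with $\|b-Z\|_\infty\le\eta$, the array $\operatorname{prox}(b)$ selects no gene in $I_0=\{j:\gamma_j=0\}$.*

*Proof.* Let $(a,u)$ come from (2.3) after $b_{j2}$ is replaced by zero for $j\in I_0$. By Lemma 1, this solution has $\hat\gamma_j=c_j=0$ and $|a_j|+|u_j|=|b_{j1}|$ on $I_0$. It also solves (2.3) for $b$ itself if

$$\|(u_j,b_{j2})\|\le R\qquad\text{for all }j\in I_0.\tag{2.5}$$

Let $(a^0,u^0)$ come from the array that equals $(Z_{j1},0)$ on $I_0$ and zero elsewhere. Then $|a_j^0|+|u_j^0|=|Z_{j1}|$ on $I_0$, and $a^0$ vanishes off $I_0$. We claim that $|u_j|\le|u^0_j|+2\eta$ on $I_0$.

By (2.4) and the concavity of $\Lambda$, nonnegative vectors $f,f'$ satisfy

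$$J(f\vee f')+J(f\wedge f')\le J(f)+J(f'),\qquad J(f+\eta\mathbf 1)=J(f)+\eta\Lambda(d).$$

These are standard properties of Lovász extensions (Bach, 2013). Apply them to $|a|+\eta\mathbf 1$ and $|a^0|$. With $q=(|a^0|-|a|-\eta\mathbf 1)_+$, they give

$$J(|a|+q)+J(|a^0|-q)\le J(|a|)+J(|a^0|).$$

The subgradient inequalities now imply $\langle|u|-|u^0|,q\rangle\le0$. But wherever $q_j>0$, we have $j\in I_0$ and

$$|u_j|-|u_j^0|\ge|a_j^0|-|a_j|-\eta=q_j.$$

So $q=0$, and $|u_j|=|b_{j1}|-|a_j|\le|u_j^0|+2\eta$, as claimed.

Consequently (2.5) holds for every allowed $b$ if $\|(u_j^0,\xi_{j2})\|\le R-3\eta$ on $I_0$. The vector $u^0$ is independent of the $\xi_{j2}$. By (2.1), the conditional probability of failure is at most

$$e^{-(R-3\eta)^2/2}\sum_je^{(u_j^0)^2/2}\le e^{3\eta R-R^2/2}\sum_ie^{\mu_i^2/2}=\alpha e^{3\eta R}.$$

Here we used Lemma 1(1) and the fact that sums of increasing convex functions respect weak majorization (Marshall et al., 2011). ∎

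**Lemma 3.** *The function $\psi(x)=\{2\log(d/N_\beta(x))\}^{1/2}$ is nondecreasing and 1-Lipschitz, with $\psi(0)=0$. For every $A>0$, with probability at least $1-2e/A$,*

$$\#\{i:|Z_{i1}|\ge x\}\le A\,N_\beta(x)\qquad\text{for all real }x.\tag{2.6}$$

*Proof.* Let $p_i$ be the terms of (1.3). The function $f(p)=p\{2\log(1/p)\}^{1/2}$ is concave on $(0,1]$, so

$$-N_\beta'=\sum_if(p_i)\le d\,f(N_\beta/d)=N_\beta\,\psi.$$

Hence $0\le\psi'\le1$ wherever $\psi>0$, which gives the first assertion.

For the second, assume $A\ge2e$. By (2.1), the expected count is at most $N_\beta(x)$. For $1\le m\le d$, choose $r_m$ with $N_\beta(r_m)=m/A$. If (2.6) fails at a point where the count is $m$, then at least $m$ of the $|Z_{i1}|$ exceed $r_m$. By independence this has probability at most $(m/A)^m/m!\le(e/A)^m$. Sum over $m$. ∎

**Lemma 4.** *With probability at least $1-2e/L$, for every $b$ with $\|b-Z\|_\infty\le\eta$, the array $\operatorname{prox}(b)$ selects every gene with*

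$$Z_{j2}^2>2\log\{\kappa_0N_\beta(|Z_{j1}|)\},\qquad\kappa_0=e^5LH/\alpha.$$

*Proof.* Work on the event (2.6) with $A=L$, and suppose that $\hat\gamma_j=0$. Then $|b_{j1}|=|a_j|+|u_j|$ and $\|(u_j,b_{j2})\|\le R$. We claim that

$$\psi(|Z_{j1}|)\le|u_j|+2\eta.$$

If $a_j=0$, this follows from $\psi(x)\le x$. Otherwise let $m=\#\{i:|a_i|\ge|a_j|\}$ and $x=|a_j|+\mu_m-\eta$. By Lemma 1, these $m$ genes all have $|Z_{i1}|\ge x$. So $m\le LN_\beta(x)$, that is, $\psi(x)\le\mu_m$. Moreover,

$$|Z_{j1}|\le x+(|u_j|-\mu_m+2\eta),$$

and the bracket is nonnegative. The claim follows from the Lipschitz property.

Therefore $\psi(|Z_{j1}|)^2+Z_{j2}^2\le(R+3\eta)^2\le R^2+10$. This rearranges to $Z_{j2}^2\le2\log\{\kappa_0N_\beta(|Z_{j1}|)\}$. ∎

## 3 Asymptotic properties

In this section $1/L\le\alpha<1$, so that $R\le C\sqrt L$. We first reduce design (G) to the proximal operator.

Let $P$ be either $I$ or $I-tt^\top/n$. Define

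$$D_j=n^{-1/2}P(x_j,Tx_j),\qquad z_j=D_j^\top\varepsilon,\qquad E=(P\varepsilon,TP\varepsilon),\qquad\Gamma=E^\top E/n.$$

Write $D=(D_1,\dots,D_d)$, and let $D_Q$ consist of the blocks in a set $Q$. Under (G) we take $\xi_j=\Gamma^{-1/2}z_j$. These are the coordinates of $x_j$ in an orthonormal basis of the column space of $E$. Given $\varepsilon$, they are independent $\mathcal N(0,I_2)$ vectors, and they are independent of the components of the $x_j$ orthogonal to that space.

**Lemma 5.** *Under (G), with probability tending to one,*

$$\max_j\|\xi_j\|\le2\sqrt L,\qquad\max_j\|z_j-\xi_j\|\le\frac{L}{\sqrt n},\qquad\max_{|Q|\le2s}\|D_Q^\top D_Q-I\|\le\delta:=C\sqrt{\frac{sL}n}.$$

*Proof.* The first bound fails with probability at most $de^{-2L}$. The second follows because $\Gamma=I+O_{\mathbb P}(n^{-1/2})$.

For a fixed unit array $h$, the vector $\sum_j(x_j,Tx_j)h_j$ has independent centered normal entries. Their variances are bounded and sum to $n$. Thus $\mathbb E\|Dh\|^2=1+O(1/n)$, and Bernstein's inequality for weighted sums of chi-square variables gives

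$$\mathbb P\big(\big|\|Dh\|^2-1\big|>\delta/2\big)\le2e^{-c_0n\delta^2}$$

for a constant $c_0>0$. Take a union bound over at most $d^{2s}$ sets $Q$ and, for each, a $1/4$-net of size at most $9^{4s}$. ∎

The next proof combines a restricted fit, as in Su and Candès (2016), with a leave-one-out argument, as in Javanmard and Montanari (2018).

**Lemma 6.** *Under (G), take $P=I-tt^\top/n$. With probability tending to one, $\hat\theta$ is unique, obeys (1.2), and equals $\operatorname{prox}(b)$ for an array $b$ with $\|b-Z\|_\infty\le CL\sqrt{s/n}$.*

*Proof.* **Step 1: a set containing the support.** Let $S$ be the support of $\theta$. Put

$$Q=S\cup\{j:|\xi_{j1}|\ge\mu_{2s}-1/R\},$$

or let $Q$ contain all genes if $2s\ge d$. Apply Lemma 3 to $\xi$, with $\beta=0$ and $A=L/(2e)$. With probability $1-O(1/L)$,

$$\#\{j:|\xi_{j1}|\ge\mu_m-1/R\}\le m/2\qquad\text{for all }m\le d.\tag{3.1}$$

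In particular $|Q|\le2s$. Also $\max_j\|\xi_j\|\le R-2/R$, except with probability at most $de^{2-R^2/2}=o(1)$. We work on these events and that of Lemma 5.

Suppose that $\|b-Z\|_\infty\le1/R$. For $j\notin S$ we have $\|b_j\|<R$, so $(c_j,\hat\gamma_j)=0$ by (2.3) and Lemma 1(3). If $a$ has $m\ge1$ nonzero entries, each has $|b_{j1}|\ge\mu_m$. Then (3.1) gives $m\le s+m/2$, so $m\le2s$. Hence $\operatorname{prox}(b)$ is supported in $Q$.

**Step 2: restricted fits.** After minimizing over $\tau$, the objective at $\theta+h$ is

$$F(h)=\tfrac12\|P\varepsilon-Dh\|^2+\Omega(\theta+h).$$

Let $h$ and $h^{(j)}$ be its minimizers of least norm among arrays supported in $Q$ and in $Q\setminus\{j\}$, respectively. Since $F(h)\le F(0)$ and $\Omega(h)\le R\sum_i\|h_i\|$,

$$\tfrac12\|Dh\|^2\le\sum_{i\in Q}(\|z_i\|+R)\|h_i\|\le C\sqrt{sL}\,\|h\|.$$

Lemma 5 gives $\|Dh\|\le C\sqrt{sL}$. The same bound holds for every $h^{(j)}$.

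The vector $r=Dh^{(j)}$ is determined by $\varepsilon$, $\xi$ and the $x_i$ with $i\ne j$. Given these, $x_j$ is a fixed vector of length $\|\xi_j\|$ plus a centered normal vector with covariance at most $I$. Since $D_j^\top r=n^{-1/2}(x_j^\top r,\,x_j^\top Tr)$, a union bound shows that, with probability tending to one,

$$\max_j\|D_j^\top Dh^{(j)}\|\le C\delta\sqrt L.\tag{3.2}$$

Put $g=D^\top(P\varepsilon-Dh)$ and $b=\theta+h+g$. Then $b_j=\theta_j+z_j+\Delta_j$, where

$$\Delta_j=\big[(I-D^\top D)(h-h^{(j)})\big]_j-D_j^\top Dh^{(j)}.\tag{3.3}$$

For $j\notin Q$ the first term vanishes. For $j\in Q$, optimality gives $\|g_j\|\le R$. Setting $h_j$ to zero therefore increases $F$ by at most $2R\|h_j\|+\|h_j\|^2$. On the other hand, optimality of $h$ gives

$$F(h^{(j)})-F(h)\ge\tfrac12\|D(h^{(j)}-h)\|^2\ge\tfrac14\|h^{(j)}-h\|^2.$$

Thus $\|h-h^{(j)}\|\le2(R+\|h_j\|)$. Since $h_j=z_j+\Delta_j-g_j$, (3.2) and (3.3) yield

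$$\|\Delta_j\|\le C\delta\sqrt L+2\delta\|\Delta_j\|.$$

It follows that $\|b-Z\|_\infty\le CL\sqrt{s/n}=o(1/R)$.

**Step 3: removing the restriction.** At $\theta+h$, both the regression loss and $\frac12\|b-\cdot\|^2$ have gradient $-g$. So $\theta+h$ minimizes the proximal objective among arrays supported in $Q$. By Step 1 it equals $\operatorname{prox}(b)$. Hence $g\in\partial\Omega(\theta+h)$, and $h$ minimizes $F$ globally.

Every minimizer $h'$ has $Dh'=Dh$, so $\theta+h'=\operatorname{prox}(\theta+h'+g)$. If $h'$ is close to $h$, Step 1 shows that it is supported in $Q$. Then $h'=h$, because $D_Q$ is injective. The set of minimizers is convex, so $h$ is unique.

By Lemma 1(4), a violation of (1.2) requires $b_{j1}=0$ for some $j\in Q$. Let $\operatorname{prox}_Q$ be the proximal operator of $\Omega$ restricted to $Q$. Then

$$D_Q^\top y=b_Q+(D_Q^\top D_Q-I)\operatorname{prox}_Q(b_Q).$$

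A violation thus puts $D_Q^\top y$ in a Lipschitz image of a hyperplane, which is a null set. Given the design, $D_Q^\top y$ has a density for each of the finitely many sets $Q$ with $D_Q$ injective. So this event has probability zero. ∎

We now define the power function

$$\Pi_\kappa(\theta,j)=\mathbb P\big[Z_{j2}^2>2\log\{\kappa N_\beta(|Z_{j1}|)\}\big],\qquad\Pi=\Pi_1.$$

It depends little on $\kappa$. Given $Z_{j1}$, the events defining $\Pi_\kappa$ and $\Pi$ differ only when $Z_{j2}^2$ lies in an interval of length $2|\log\kappa|$. On $\{Z_{j2}/\gamma_j\ge1/2\}$, this confines $Z_{j2}$ to an interval of length $2|\log\kappa|/|\gamma_j|$. Hence

$$|\Pi_\kappa-\Pi|\le\bar\Phi(|\gamma_j|/2)+|\log\kappa|/|\gamma_j|.\tag{3.4}$$

**Theorem 1.** *Under (O), the estimator with penalty (2.2) obeys (1.2) almost surely and has FWER at most $\alpha$ for every $d$ and $\theta$. Under (G), it obeys (1.2) with probability tending to one and has FWER at most $\alpha+o(1)$. Under either design, if $|\gamma_j|/\log L\to\infty$, then*

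$$\mathbb P(\hat\gamma_j\ne0)\ge\Pi(\theta,j)-o(1).$$

*Proof.* Under (O), use Lemmas 1, 2 and 4 with $\eta=0$. Under (G), Lemma 6 allows $\eta=CL\sqrt{s/n}$, for which $\eta R\to0$. Finally apply (3.4), noting that $\log\kappa_0=O(\log L)$. ∎

Call $(\theta',j')$ *subordinate* to $(\theta,j)$ if, after a relabeling of the genes that takes $j'$ to $j$,

$$\theta'_j=\theta_j,\qquad|\beta_i'|\le|\beta_i|,\qquad|\gamma_i'|\le|\gamma_i|\quad\text{for all }i.$$

Then $N_{\beta'}\le N_\beta$. So Theorem 1 guarantees power $\Pi(\theta,j)-o(1)$ at every subordinate pair. The next theorem shows that no rule can guarantee much more, even one designed for the given list of effects.

**Theorem 2.** *Assume (O) or (G), and let $|\gamma_j|/\log L\to\infty$. Suppose that a rule has FWER at most $\alpha$ at all pairs subordinate to $(\theta,j)$. Then at one such pair,*

$$\mathbb P_{\theta'}(j'\in\hat S)\le\Pi(\theta,j)+\alpha+o(1).$$

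*Proof.* Take $\tau=0$ and $P=I$. We assume $\beta_j\ge0$ and $\gamma_j>0$. For other signs, reverse the corresponding coordinate in the construction and in the inequalities below. Put $\theta_j^*=\theta_j$, and $\theta_i^*=(\min\{|\beta_i|,\beta_j\},0)$ for $i\ne j$.

Symmetrize the rule by applying it after a uniformly random relabeling of the genes. Under (O), first reduce the data to the sufficient statistic $Z$. The symmetrized rule has FWER at most $\alpha$ at $\theta^*$, and its power there is an average of powers at subordinate pairs. So it suffices to bound that power. Write $\mathbb P$ for the law under $\theta^*$, and $Z=\theta^*+\xi$. Then

$$\mathbb P(j\in\hat S)\le\alpha+\mathbb P(\hat S=\{j\}).$$

Let $\mathbb P_i$ be the law with $\theta_i^*$ and $\theta_j^*$ exchanged, and let $r_i=d\mathbb P_i/d\mathbb P$. By symmetry,

$$\mathbb E\Big[\mathbf 1\{\hat S=\{j\}\}\sum_ir_i\Big]=\sum_i\mathbb P_i(\hat S=\{j\})=\sum_i\mathbb P(\hat S=\{i\})\le1.\tag{3.5}$$

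Consider the genes that look both more prognostic and more predictive than $j$:

$$\mathcal C=\{i\ne j:Z_{i1}\ge Z_{j1},\ Z_{i2}\ge Z_{j2}\}.$$

For $i\in\mathcal C$, the vector $\Delta=\theta_j^*-\theta_i^*$ satisfies $0\le\Delta\le\xi_i-\xi_j$ coordinatewise. Under (O),

$$\log r_i=\langle\xi_i-\xi_j,\Delta\rangle-\|\Delta\|^2\ge0.$$

Under (G), use Lemma 5 with $s=1$, which concerns only the design and the noise. It gives $\|\Delta\|\le4\sqrt L$ and

$$\log r_i=\langle z_i-z_j,\Delta\rangle-\tfrac12\|(D_i-D_j)\Delta\|^2\ge-C\sqrt{L^3/n}.$$

In both cases, $r_i\ge1/2$ throughout $\mathcal C$ with probability tending to one. By (3.5), for every $k>0$,

$$\mathbb P(\hat S=\{j\})\le2/k+\mathbb P(|\mathcal C|<k)+o(1).\tag{3.6}$$

Put $N=N_\beta(|Z_{j1}|)$, $\omega=\{\sqrt{2\pi}(1+\sqrt{2L})\}^{-1}$ and $k=\omega^2L^2/4$. Then $\omega\to0$ and $k\to\infty$. Outside an event of probability at most $\Pi_{L^{-2}}(\theta,j)+\omega$,

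$$Z_{j2}^2\le2\log(N/L^2)\qquad\text{and}\qquad\bar\Phi(\xi_{j1})\ge\omega.$$

Condition on such a $\xi_j$. Then $L^2\le N\le d$, and $|\mathcal C|$ is a sum of independent Bernoulli variables with mean

$$\bar\Phi(Z_{j2})\sum_{i\ne j}\bar\Phi(Z_{j1}-\beta_i^*).$$

By (2.1), the first factor is at least $\omega L^2/N$. Also $\bar\Phi(x)\ge\omega(e^{-x_+^2/2}-1/d)$ for all real $x$. Let $p_i$ be the $i$th term of $N$. If $|\beta_i|\le\beta_j$, the $i$th summand is therefore at least $\omega(p_i-1/d)$. Otherwise it equals $\bar\Phi(\xi_{j1})\ge\omega p_i$. The sum is thus at least $\omega(N-2)\ge\omega N/2$ for large $d$.

So the conditional mean of $|\mathcal C|$ is at least $2k$. Chebyshev's inequality gives

$$\mathbb P(|\mathcal C|<k)\le\Pi_{L^{-2}}(\theta,j)+\omega+2/k.$$

Combine this with (3.6) and (3.4). ∎

**Remark 2.** The term $\alpha$ cannot be dropped, because a rule may report every gene with probability $\alpha$. When $\alpha\to0$, for instance with $\alpha=1/L$, the two bounds agree to $o(1)$. This includes the transition region where the power is strictly between zero and one.

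For sparse models, the undetectable effects form the union of a disc and a strip. Fix $\nu\in(0,1)$, and put

$$s=\lceil d^\nu\rceil,\qquad U_\nu=\{(u,v):u^2+v^2\le1\ \text{ or }\ v^2\le\nu\}.$$

**Corollary 1.** *Assume (O) or (G), and consider $s$-sparse arrays containing a gene with effect $\sqrt{2L}\,(u,v)$, where $u$ and $v\ne0$ are fixed. If $(u,v)\notin U_\nu$, penalty (2.2) selects this gene with probability tending to one. If $(u,v)$ is interior to $U_\nu$, every rule with FWER at most $\alpha$ over $s$-sparse arrays has worst-case power at most $\alpha+o(1)$.*

*Proof.* We have $N_\beta(x)\le s+de^{-x^2/2}$ for $x\ge0$. Hence $\Pi\to1$ if $v^2>\max(\nu,1-u^2)$. If $s$ genes have prognostic effect $\beta_j$, then

$$N_\beta(|Z_{j1}|)\ge\max\{se^{-\xi_{j1}^2/2},\,de^{-Z_{j1}^2/2}\}.$$

Hence $\Pi\to0$ for this array if $v^2<\max(\nu,1-u^2)$. Apply Theorems 1 and 2. ∎

**Remark 3.** A Bonferroni test of the interactions needs $\gamma_j^2>2\log d$ to first order. With equal arms, a gene that acts only under treatment has $\beta_j=\gamma_j$, and penalty (2.2) needs $\gamma_j^2>\max(\log d,\,2\log s)$. For $s\le\sqrt d$, this halves the number of patients. For a gene with $\beta_j=0$, nothing is lost to first order.

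## 4 Comparison study

### 4.1 Penalties that act gene by gene

We now work under (O), with $\alpha$ and $\nu$ fixed and $s=\lceil d^\nu\rceil$. Consider all penalties

$$\sum_j\big\{\sqrt{2L}\,p_d(\beta_j,\gamma_j)+\lambda_2\|(\beta_j,\gamma_j)\|^2\big\},\tag{4.1}$$

where $p_d:\mathbb R^2\to\mathbb R$ is convex and positively homogeneous, and $\lambda_2\ge0$. Both are nonrandom and may depend on $d$. No symmetry is required. The class contains (1.1), the Lasso, the group Lasso, the latent group Lasso, and penalties that fuse the coefficients of the two arms.

Call a sequence of such penalties *valid* if, for all large $d$, its FWER is at most $\alpha$ at every $s$-sparse $\theta$. Call it *sharp* if, for every $\vartheta\notin U_\nu$, a gene with effect $\sqrt{2L}\,\vartheta$ is selected with probability tending to one.

The function $p_d$ is the support function of a compact convex set $K_d$. Let $[m_-,m_+]$ be the projection of $K_d$ on the first axis, and let $\bar u$ be the point of this interval nearest to $u$. Define

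$$V_\pm=\{v:(m_\pm,v)\in K_d\},\qquad\mathcal A_d=\{(u,v):(\bar u,v)\in K_d\}.$$

**Lemma 7.** *Gene $j$ is unselected exactly when $Z_j/\sqrt{2L}\in\mathcal A_d$. For a valid sequence:*

1. *Every point of the closed unit disc is a limit of points of $\mathcal A_d$.*
2. *Both intervals $V_\pm$ contain $[-\sqrt\nu+o(1),\sqrt\nu-o(1)]$.*

*Proof.* Let $(u,v)=Z_j/\sqrt{2L}$. By Moreau's decomposition, $\hat\theta_j$ is $\sqrt{2L}/(1+2\lambda_2)$ times the difference between $(u,v)$ and its projection on $K_d$. This difference is normal to $K_d$, and a nonzero horizontal normal occurs only above $m_\pm$. So $\hat\gamma_j=0$ forces the projection to be $(\bar u,v)$. Conversely, if $(\bar u,v)\in K_d$, then it is the projection, being the nearest point of $[m_-,m_+]\times\mathbb R$.

If part 1 fails, some closed ball $B$ inside the open unit disc misses $\mathcal A_d$ along a subsequence. Since $d\,\mathbb P(\xi_1/\sqrt{2L}\in B)\to\infty$, the FWER at $\theta=0$ then tends to one.

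For part 2, give $s$ genes the effect $(M,0)$, and let $M\to\pm\infty$ with $d$ fixed. Validity implies $\mathbb P(\xi_{12}/\sqrt{2L}\in V_\pm)^s\ge1-\alpha$. Both tails outside $V_\pm$ therefore have probability $O(1/s)$. Now use (2.1). ∎

### 4.2 Hierarchy and sample size

**Theorem 3.** *Valid and sharp sequences of penalties (4.1) exist. For every such sequence, $p_d$ converges uniformly on bounded sets to*

$$p_\nu^*(\beta,\gamma)=\min_{a\in\mathbb R}\big\{\sqrt{1-\nu}\,|a|+\|(\beta-a,\gamma)\|\big\}.$$

*This limit is a latent group Lasso penalty, and it enforces (1.2) almost surely.*

*Proof.* The limit is the support function of

$$K^*=\{(u,v):u^2+v^2\le1,\ u^2\le1-\nu\}.$$

This set has a vertical normal only at $(0,\pm1)$. A violation of (1.2) therefore requires $Z_{j1}=0$, which has probability zero.

For existence, let $\sqrt{2L}\,K_d$ be the set where $u^2+v^2\le2\log(2d/\alpha)$ and $u^2\le2\log(d/s)$. By Lemma 7, gene $j$ is selected exactly when

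$$\|Z_j\|^2>2\log(2d/\alpha)\qquad\text{and}\qquad Z_{j2}^2>2\log(2s/\alpha).$$

This sequence is sharp. The genes with $\theta_j=0$ contribute at most $\alpha/2$ to the FWER, and so do the purely prognostic genes.

Now take any valid and sharp sequence. Sharpness implies:

> (∗) No fixed ball centered outside $U_\nu$ lies in $\mathcal A_d$ for infinitely many $d$.

Let $(u,v)$ lie in the unit disc, with $v>\sqrt\nu$. By Lemma 7, it is a limit of points $(u_d,v_d)\in\mathcal A_d$. Suppose that infinitely many of these lie outside $K_d$, say with $u_d>m_+$. Then $v_d\in V_+$, and also $0\in V_+$, so

$$\mathcal A_d\supseteq[u_d,\infty)\times[0,v_d].$$

This contradicts (∗) at the point $(2,(v+\sqrt\nu)/2)$. The cases $u_d<m_-$ and $v<-\sqrt\nu$ are symmetric. Thus both caps of the disc beyond the strip consist of limits of points of $K_d$. The same holds for their closed convex hull, which is $K^*$.

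Intersect $K_d$ with the disc of radius 2, and let $K$ be any subsequential limit in Hausdorff distance. Then $K$ is convex and contains $K^*$. Every closed ball in the interior of $K$ eventually lies in $K_d\subseteq\mathcal A_d$ along the subsequence. So (∗) gives $K\subseteq U_\nu$.

Suppose that a point of $K$ has first coordinate greater than $\sqrt{1-\nu}$. Along the subsequence, eventually $m_+>u$ for some fixed $u\in(\sqrt{1-\nu},1)$. By Lemma 7(2), $K_d$ contains points $(m_+,\sqrt\nu+o(1))$. It also contains points converging to $(0,\sqrt\nu)$. Convexity gives $(u,\sqrt\nu)\in K$. But the segment from this point to $(0,1)\in K$ immediately leaves $U_\nu$, a contradiction.

The same argument applies on the left. Hence $K\subseteq U_\nu\cap\{u^2\le1-\nu\}=K^*$. By compactness, the truncated sets converge to $K^*$. As they eventually miss the circle of radius 2, convexity shows that they equal $K_d$ for large $d$. So $K_d\to K^*$, and the support functions converge. ∎

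**Remark 4.** The hypotheses mention hierarchy neither for the penalty nor for the true effects. It appears in the limit as a consequence of error control and power. The limit depends on $\nu$, so no sequence of the form (4.1) is valid and sharp at two sparsity exponents. Penalty (2.2) is valid and sharp at all of them.

Define the *cost* of a valid sequence as the infimum of those $\rho$ such that, for every $\vartheta\notin U_\nu$, a gene with effect $\sqrt{2\rho L}\,\vartheta$ is selected with probability tending to one. Standardized effects grow like $\sqrt n$. The cost is therefore the factor by which a trial must be enlarged to find every gene that penalty (2.2) is guaranteed to find.

**Theorem 4.** *The smallest cost of the `smog` penalty (1.1), over all valid sequences $(\lambda_1,\lambda_2,\lambda_3)$, is*

$$\rho(\nu)=\min\Big\{1+2\sqrt{\nu(1-\nu)},\ \frac1{\nu+(1-\sqrt\nu)^2}\Big\}\in(1,2).$$

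*The smallest cost of the Lasso is $1/\nu$.*

*Proof.* For (1.1), the set $\sqrt{2L}\,K_d$ is the sum of a disc of radius $\lambda_1$ and the segment $\{0\}\times[-\lambda_3,\lambda_3]$. So gene $j$ is unselected exactly when

$$|Z_{j2}|\le\lambda_3+\sqrt{(\lambda_1^2-Z_{j1}^2)_+},\tag{4.2}$$

in agreement with Lemma 1 of Ma et al. (2019).

Pass to a subsequence along which $(\lambda_1,\lambda_3)/\sqrt{2L}\to(l_1,l_3)\in[0,\infty]^2$. The quadrant $\{Z_{j1}>\lambda_1,\ Z_{j2}>\lambda_3\}$ misses (4.2). Lemma 7 therefore gives

$$l_1^2+l_3^2\ge1,\qquad l_3\ge\sqrt\nu.\tag{4.3}$$

Taking $\vartheta=(0,v)$ with $v\downarrow1$, and $\vartheta=(1,v)$ with $v\downarrow\sqrt\nu$, shows that the cost is at least

$$\max\{(l_1+l_3)^2,\ l_3^2/\nu\}.\tag{4.4}$$

Conversely, take finite $(l_1,l_3)$ satisfying (4.3), and set $\lambda_i=(1+L^{-1/2})\sqrt{2L}\,l_i$ for $i=1,3$. The region (4.2) contains the disc of radius $(\lambda_1^2+\lambda_3^2)^{1/2}$ and the strip $|Z_{j2}|\le\lambda_3$. So the FWER is at most

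$$de^{-(\lambda_1^2+\lambda_3^2)/2}+se^{-\lambda_3^2/2}\to0.$$

The region also lies in the union of that strip and the disc of radius $\lambda_1+\lambda_3$. Hence the cost equals (4.4).

It remains to minimize (4.4). We may take $l_3=l\in[\sqrt\nu,1]$ and $l_1=\sqrt{1-l^2}$. The first term is at least the second exactly when $l\le l_*$, where

$$l_*^2=\frac{\nu}{\nu+(1-\sqrt\nu)^2}.$$

Beyond $l_*$ the cost increases. On $[\sqrt\nu,l_*]$, the function $l+\sqrt{1-l^2}$ is concave, so its minimum is at an endpoint. The two endpoints give the two terms of $\rho(\nu)$. Both lie in $(1,2]$, and they equal 2 only at $\nu=1/2$ and $\nu=1/4$, respectively.

For the Lasso, $\mathcal A_d$ is a horizontal strip. By Lemma 7(1), its half-width is at least $1-o(1)$, and the Bonferroni threshold attains this. The smallest cost is thus $1/\nu$. ∎

**Table 1.** Cost under the best valid tuning, with $d^\nu$ active genes.

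| Penalty | $\nu=1/10$ | $\nu=1/4$ | $\nu=1/3$ | $\nu=1/2$ |
|---|---|---|---|---|
| Lasso | 10 | 4 | 3 | 2 |
| `smog`, $\nu$ known | 1.60 | 1.87 | 1.94 | 1.71 |
| Latent group Lasso, $\nu$ known | 1 | 1 | 1 | 1 |
| Penalty (2.2), $\nu$ unknown | 1 | 1 | 1 | 1 |

**Remark 5.** The bound (4.4) uses one predictive gene without a prognostic effect and one with a large prognostic effect. Both kinds occur in the mixture scenario of Ma et al. (2019). The loss arises because one tuning of (1.1) has to serve both.

## 5 Discussion

Prognostic information reduces the multiplicity of the search for predictive biomarkers from $d$ to the quantity (1.3). One convex hierarchical fit obtains the whole of this reduction, without sample splitting and without knowledge of the sparsity. Among homogeneous penalties that act gene by gene, optimality singles out the latent form of hierarchy and fixes its weights to first order. The overlapped form improves on the Lasso at every sparsity exponent, but it can need almost twice as many patients as necessary.

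The results assume a Gaussian response with known variance, and orthogonal or independent genes. Section 4 covers only orthogonal designs. Optimality in Theorem 2 is in the maximin sense over subordinate pairs, so it does not exclude a better rule at an individual array. The remainders decay slowly, and we have not assessed performance at the size of a typical trial. Correlated genes, binary and survival responses, and gene-by-gene hierarchies remain open.
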